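# Defending Cardinality Estimators against Data-centric Attacks: Tight Approximation Thresholds under Almost-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. showed that deleting or duplicating $K$ tuples of one relation can ruin an estimator that is accurate on its training data. They proved that the best deletion attack is NP-hard to find, while the best duplication attack is easy. We ask how well the best *defense* can be computed, and find that the two attacks trade places.

Our defender knows the poisoned table, the budget $K$, a workload of $M$ queries, and the joint weights of the tuples that the clean table might contain. It minimizes the worst-case total Qerror. One polynomial-time algorithm comes within a factor $2+\varepsilon$ of the optimum against deletions. Against duplications or mixed attacks it comes within $(2+\varepsilon)\min\{K+1,M\}^{1/4}$. Under the Almost-Exponential Time Hypothesis (Almost-ETH), no deterministic polynomial-time algorithm improves the constant $2$. If the clean table may contain repeated rows, none improves the exponent $1/4$. Against deletions, the defense is the geometric mean of the stale cardinality and the cardinality on a single fractional database.

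## 1 Introduction

A query optimizer chooses plans from cardinality estimates, and their multiplicative error, the Qerror, bounds how bad the chosen plan can be [2]. Learned estimators are often very accurate on their training data. Li et al. [1] turn this accuracy into a weakness. Their Data-centric Algorithmic Complexity Attack (DACA) modifies a few training tuples so as to mislead an oracle that knows the training database exactly. Estimators that imitate the oracle are misled with it.

An estimator that expects to be attacked need not imitate the oracle. Li et al. try ensembles and additive noise, without guarantees, and leave better defenses to future work. This raises a question that, to our knowledge, has not been studied: **given a possibly poisoned database, how close can an efficient algorithm come to the estimates with the least worst-case total Qerror?**

There are three challenges.

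1. **Shared budget.** The attacker cannot harm all queries at once, so protecting each against its own worst case is wasteful.
2. **A hard inner problem.** Scoring a candidate defense already means maximizing a convex function over exponentially many databases.
3. **No automatic lower bound.** Good estimates can be easy to find even when they are hard to score. Hardness of the attack therefore does not imply hardness of the defense.

Our algorithm rests on a lower bound that applies to every estimator and is concave in a fractional database. Maximizing this bound takes only greedy steps, and the maximizer determines the estimates. Our hardness proofs extract information about a satisfiability instance from the estimates themselves, without computing their worst-case error.

| Operations | Best attack [1] | Defense ratio achieved | Ratio excluded under Almost-ETH |
|---|---|---|---|
| Deletions | NP-hard | $2+\varepsilon$ | $2-\varepsilon$ |
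| Duplications | polynomial | $(2+\varepsilon)\min\{K+1,M\}^{1/4}$ | $O(\max\{K,M\}^{1/4-\varepsilon})$ |
| Both | NP-hard | $(2+\varepsilon)\min\{K+1,M\}^{1/4}$ | $O(\max\{K,M\}^{1/4-\varepsilon})$ |

**Contributions.** All results concern one attacked relation and the informed defender of §2.2. The hardness results concern deterministic polynomial-time algorithms and assume Almost-ETH.

**C1: Hardness against deletions.** No ratio below $2$ is achievable, even on tables without repeated rows (§3.3).

**C2: Hardness against duplications.** If clean rows may repeat, no exponent below $1/4$ is achievable, even for queries without joins (§3.4).

**C3: A matching defense.** One algorithm meets both bounds. Against deletions it also certifies the optimal worst-case error within a factor $2+\varepsilon$ (§4).

**C4: Separation from earlier countermeasures.** The oracle with workload-wide additive noise has unbounded ratio, as does any ensemble that stays accurate on the training data. Every rule that treats queries separately has ratio $\Omega(M^{1/4})$, already against one deletion (§5).

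## 2 Preliminaries

We fix notation in §2.1 and describe the attacker and the defender in §2.2.

### 2.1 Cardinalities and Joint Weights

Let $R$ be the attacked relation. The other relations are fixed. Let $t_1,\dots,t_N$ be the distinct tuples that $R$ might contain, where rows that differ only in a surrogate identifier count as copies of one tuple. A *state* $x\in\mathbb Z_{\ge0}^N$ lists the multiplicities.

The workload has $M$ select-project-join queries, each mentioning $R$ once. As in [1], the *joint weight* $w_{ij}\in\mathbb Z_{\ge0}$ is the number of results that one copy of $t_i$ contributes to query $j$, and cardinalities are shifted by one:

$$c_j(x)=1+\sum_i w_{ij}x_i .$$

For estimates $e\in\mathbb R_{>0}^M$, the total Qerror on $x$ is

$$L(e,x)=\sum_{j=1}^M\max\Big\{\frac{c_j(x)}{e_j},\frac{e_j}{c_j(x)}\Big\}.$$

Any weight matrix arises from a two-table join. Put $w_{ij}$ rows $(i,j)$ in a second table, and let query $j$ join on $i$ and filter on $j$. The weights in our reductions are polynomially bounded, so these databases have polynomial size.

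### 2.2 Threat Model

**Attacker's capacity.** The attacker turns the clean state $x$ into the poisoned state $z$ with at most $K$ operations. An operation deletes a row or duplicates an existing row. Duplications are the insertions of the optimization problem in [1].

**Defender's knowledge.** The defender knows $z$, $K$, the weights, and which operations are allowed. It also knows caps $u_i\in\{1,2,\dots,\infty\}$ on the clean multiplicities. We assume $z\le u$, since copies above a cap can be removed and charged to the budget. Some restriction on the missing tuples is necessary, because a missing tuple of unbounded weight defeats every estimate.

The possible clean states form one of the sets

$$X_{\rm mix}=\{x\in\mathbb Z^N:\ \min\{z_i,1\}\le x_i\le u_i\ \ \forall i,\quad \|x-z\|_1\le K\},$$

$$X_{\rm del}=\{x\in X_{\rm mix}:x\ge z\},\qquad X_{\rm dup}=\{x\in X_{\rm mix}:x\le z\}.$$

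We write $X$ for the relevant one. It always contains $z$. If all caps equal $1$, then $X_{\rm mix}=X_{\rm del}$.

**Example 2.1.** Consider deletions with $N=M$, $z=0$, $K=1$ and all caps $1$. Query $j$ has weight $M-1$ on $t_j$ and zero elsewhere, so $c_j\in\{1,M\}$. For that query alone, the best estimate is $\sqrt M$. Using it for every query costs $M^{3/2}$. Keeping the stale estimates costs at most $2M-1$, because only one tuple can be missing.

## 3 Optimal Defenses against Data-centric Attacks

We define the problem in §3.1 and prepare a gap problem in §3.2. The two lower bounds follow in §3.3 and §3.4.

### 3.1 The Optimal Defense Problem

Whatever its architecture, an estimator that sees only the defender's information outputs a vector $e$. Define

$$L(e)=\max_{x\in X}L(e,x),\qquad \mathrm{OPT}=\min_e L(e).$$

An algorithm has *ratio* $\beta$ if it outputs positive rationals $e$ with $L(e)\le\beta\cdot\mathrm{OPT}$ on every instance. The oracle of [1] outputs $e=c(z)$.

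Random estimates cannot beat $\mathrm{OPT}$. Since $L(\cdot,x)$ is convex, every state $x$ satisfies

$$\mathbb E\,L(e,x)\ge L(\mathbb E e,x).\tag{1}$$

### 3.2 A Covering Gap

Almost-ETH states that, for every constant $\theta>0$, 3SAT with $n$ clauses has no deterministic $O(2^{n^{1-\theta}})$-time algorithm [3, Hypothesis 3 and Lemma 4]. We need only that time $2^{O(n^{4/5})}$ is impossible. Like [1], we start from Densest $k$-Subgraph.

**Fact 3.1 (Manurangsi [3]).** For every constant $\alpha>0$, a deterministic $2^{O(n^{4/5})}$-time reduction maps a 3SAT formula with at most $n$ clauses to a graph $\mathbb G=(\mathbb V,\mathbb E)$ and integers $2\le k\le|\mathbb V|$ and $s\ge1$ such that:

- if the formula is satisfiable, some $k$ vertices span at least $s$ edges;
- otherwise, every $k$ vertices span at most $\alpha s$ edges.

This is the composition of Theorems 6 and 7 of [3], with $s=\binom k2$. Their parameter $\ell$ is a large constant times $n'^{3/4}$, where $n'=n\,\mathrm{polylog}\,n$ is the number of variables after the PCP reduction.

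We use the gap in the following form. The *density* of $U\subseteq\Omega$ is $|U|/|\Omega|$.

**Lemma 3.2.** Fix a rational $\eta\in(0,1/2)$. In time $2^{O(n^{4/5})}$ one can map a formula with at most $n$ clauses to a ground set $\Omega=\{0,1\}^d$ with $d\ge1$, sets $A_1,\dots,A_m\subseteq\Omega$ with $A_m=\Omega$, and an integer $1\le s<m$, such that:

- if the formula is satisfiable, some $s$ of the sets have a union of density at most $\eta$;
- otherwise, any $\eta s$ or more of the sets have a union of density at least $1-\eta$.

The proof is in Appendix A.

### 3.3 Intractability against Deletions

We hide one satisfiable formula among several unsatisfiable ones. A defense with ratio below $2$ must give the corresponding queries larger estimates than some other group. This lets us discard one formula, which is enough to decide satisfiability.

**Theorem 3.3.** Assume Almost-ETH. For every $\varepsilon\in(0,1)$, no deterministic polynomial-time algorithm has ratio $2-\varepsilon$ against deletions, even when all caps equal $1$.

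*Proof.* Suppose such an algorithm exists. Fix an integer $\rho>12/\varepsilon$, and put $r=\rho^2$ and $\eta=\rho^{-3}$.

**Construction.** Given formulas $\varphi_1,\dots,\varphi_r$, apply Lemma 3.2 to each. Write $A_{a,i}$ for the sets obtained from $\varphi_a$. We may assume that all $r$ instances share $\Omega$, by appending unused coordinates. We may also assume that they share $s$: repeat each set of an instance as many times as the product of the other instances' values of $s$. Both steps preserve the two cases of the lemma.

Let $P=\rho s$. Create a tuple $(a,i)$ for each set $A_{a,i}$ and a query $(a,\omega)$ for each $a\in[r]$ and $\omega\in\Omega$. Thus $M=r|\Omega|$. Take $z=0$, $K=s$, all caps $1$, and

$$w_{(a',i),(a,\omega)}=\frac{rP^2}{s}\,\mathbf 1[a'=a]+P\,\mathbf 1[\omega\in A_{a',i}].$$

These weights are integers. A clean state selects at most $s$ sets. Suppose it selects $s_a$ sets from group $a$, and $n_\omega\le s$ selected sets contain $\omega$. Then

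$$c_{a,\omega}(x)=1+rP^2\,\frac{s_a}{s}+Pn_\omega .$$

For the next two steps, assume that $\varphi_{a^*}$ is the only satisfiable formula.

**Step 1: $\mathrm{OPT}\le(1+5/\rho)MP$.** Use $e_{a,\omega}=Pf_a$, where $f_{a^*}=\rho$ and all other $f_a$ equal $1$. The average of the $f_a$ is at most $1+1/\rho\le2$. Fix a state $x$, and let $\pi$ be the fraction of $\Omega$ that it leaves uncovered. Since $1+s\le2P/\rho$ and $P\ge\rho$,

$$\sum\frac{c_{a,\omega}(x)}{e_{a,\omega}}\le MP\Big(\sum_a\frac{s_a}{sf_a}+\frac2\rho\Big),\qquad
\sum\frac{e_{a,\omega}}{c_{a,\omega}(x)}\le MP\min\Big\{1+\frac1\rho,\ 2\pi+\frac2\rho\Big\}.$$

The loss is at most the sum of these two bounds.

- If $s_a\ge\eta s$ for some $a\ne a^*$, then $\pi\le\eta$. The loss is at most $MP(1+4/\rho+2\eta)\le MP(1+5/\rho)$.
- Otherwise $\sum_a s_a/(sf_a)\le1/\rho+r\eta=2/\rho$. The loss is again at most $MP(1+5/\rho)$.

**Step 2: a good defense cannot rank $a^*$ last.** Let $e$ be arbitrary, and let $h_a$ be the harmonic mean of $e_{a,\omega}$ over $\omega$. Suppose $h=h_{a^*}$ is smallest among the $h_a$.

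Let $x^*$ select $s$ sets of group $a^*$ whose union $U$ has density at most $\eta$. The queries of group $a^*$ have cardinality at least $rP^2$, so they contribute at least $MP^2/h$. For $a\ne a^*$ and $\omega\notin U$, the cardinality is $1$. By Cauchy–Schwarz, such a group contributes at least

$$\sum_{\omega\notin U}e_{a,\omega}\ge\frac{|\Omega\setminus U|^2}{\sum_\omega 1/e_{a,\omega}}\ge(1-\eta)^2|\Omega|\,h .$$

Adding the groups and applying the AM–GM inequality gives

$$L(e)\ge\Big(1-\frac1r\Big)(1-\eta)^2Mh+\frac{MP^2}{h}\ge2(1-\eta)\sqrt{1-\tfrac1r}\;MP\ge2\Big(1-\frac1\rho\Big)MP .$$

By Step 1, $L(e)/\mathrm{OPT}\ge2-12/\rho>2-\varepsilon$.

**Step 3: deciding satisfiability.** Given any $r$ formulas, run the assumed algorithm on the construction and discard a formula with the smallest $h_a$. By Step 2, this never discards the only satisfiable formula.

To decide a formula $\varphi$ with $n$ clauses, keep a list of its restrictions, starting with $\varphi$ itself. For each variable in turn, replace every member by its two restrictions on that variable. Then, while the list has at least $r$ members, apply the discarding rule to $r$ of them.

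At all times the list contains a satisfiable formula exactly when $\varphi$ is satisfiable. At the end its members have no variables and can be evaluated. There are $O(rn)$ calls, each taking time $2^{O(n^{4/5})}$ because $r$ is constant. This contradicts Almost-ETH. ∎

### 3.4 Intractability against Duplications

For duplications we need a gap that is almost as large as the number of queries. The following amplification is proved in Appendix B.

**Lemma 3.4.** For every $\delta\in(0,1)$ there is a rational $\eta\in(0,1/2)$ with the following property. Given $\Omega=\{0,1\}^d$ with $d\ge1$ and an integer $M_0$, one can list nonempty sets $Y_1,\dots,Y_M\subseteq\Omega$, with $M\ge M_0$, in time polynomial in $|\Omega|+M_0$, such that:

1. every set of density at most $\eta$ is disjoint from at least $M^{1-\delta}$ of the $Y_j$;
2. every set of density at least $1-\eta$ is disjoint from at most $M^{\delta}$ of the $Y_j$.

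**Theorem 3.5.** Assume Almost-ETH. For every $\varepsilon\in(0,1/4)$, no deterministic polynomial-time algorithm has ratio $O(\max\{K,M\}^{1/4-\varepsilon})$ against duplications, or against mixed attacks. This holds even for queries without joins.

*Proof.* Suppose such an algorithm exists, and let $\delta=\varepsilon/4$. Take $\eta$ from Lemma 3.4 and apply Lemma 3.2 to a formula $\varphi$. Apply Lemma 3.4 with $M_0$ at least $m^{2/\delta}$ and at least a sufficiently large constant.

**Construction.** Create tuples $t_1,\dots,t_m$, and set $w_{ij}=\mathbf 1[A_i\cap Y_j\ne\emptyset]$. Query $j$ is then a filter on one Boolean column. Since $A_m=\Omega$, its degree $d_j=\sum_iw_{ij}$ lies in $[1,m]$. Put $z_i=u_i=M$ and $K=(m-s)(M-1)$. Then

$$X_{\rm dup}=X_{\rm mix}=\Big\{x\in\{1,\dots,M\}^m:\ \sum_i(x_i-1)\ge s(M-1)\Big\}.$$

Every such state satisfies $1\le c_j(z)/c_j(x)\le M$. Since $K\le M^{1+\delta}$ and $M$ is large, the algorithm returns $e$ with $L(e)\le\beta\cdot\mathrm{OPT}$ for $\beta=M^{1/4-3\delta}$. We show that the *training* error $L(e,z)$, which is easy to compute, decides $\varphi$.

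**Unsatisfiable case.** Fix $x\in X$, and let $T=\{i:x_i\ge M/m\}$. We have $|T|\ge s$, since otherwise

$$\sum_i(x_i-1)\le(s-1)(M-1)+(M-m)<s(M-1).$$

So $\bigcup_{i\in T}A_i$ has density at least $1-\eta$. All but $M^\delta$ queries therefore count a tuple of $T$. For those queries,

$$\frac{c_j(z)}{c_j(x)}\le\frac{1+mM}{1+M/m}\le m^2\le M^\delta .$$

Each remaining query has ratio at most $M$. Hence $\mathrm{OPT}\le L(c(z))\le2M^{1+\delta}$, and

$$L(e,z)\le L(e)\le2M^{5/4-2\delta}.$$

**Satisfiable case.** The estimates $c(z)/\sqrt M$ show that $\mathrm{OPT}\le M^{3/2}$. Let $x^*\in X$ equal $M$ on $s$ sets whose union has density at most $\eta$, and $1$ elsewhere. At least $M^{1-\delta}$ queries count none of these $s$ tuples. For them,

$$\frac{c_j(z)}{c_j(x^*)}=\frac{1+d_jM}{1+d_j}\ge\frac M2 .$$

By Cauchy–Schwarz,

$$L(e,z)\,L(e,x^*)\ge\sum_j\frac{c_j(z)}{e_j}\sum_j\frac{e_j}{c_j(x^*)}\ge\Big(\sum_j\sqrt{\frac{c_j(z)}{c_j(x^*)}}\Big)^2\ge\frac{M^{3-2\delta}}2 .$$

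Since $L(e,x^*)\le\beta M^{3/2}$, we obtain $L(e,z)\ge M^{5/4+\delta}/2$.

Finally, $M^\delta\ge m^2\ge4$. Comparing $L(e,z)$ with $M^{5/4}$ therefore decides $\varphi$ in time $2^{O(n^{4/5})}$, a contradiction. ∎

## 4 Near-Optimal Defense Deployment

We now match both bounds, with no complexity assumption. We study the objective in §4.1, give the algorithm in §4.2, and analyze it in §4.3.

### 4.1 Analysis of the Objective

Write $1/c(x)$ for the vector of reciprocals, and define

$$\mathcal Y=\operatorname{conv}\{c(x):x\in X\},\qquad\mathcal B=\operatorname{conv}\{1/c(x):x\in X\}.$$

**Lemma 4.1.** For all $y\in\mathcal Y$ and $b\in\mathcal B$, we have $\sum_j\sqrt{b_jy_j}\le\mathrm{OPT}$.

*Proof.* Fix $e$. For every $x\in X$, both $\sum_jc_j(x)/e_j$ and $\sum_je_j/c_j(x)$ are at most $L(e)$. Averaging gives $\sum_jy_j/e_j\le L(e)$ and $\sum_jb_je_j\le L(e)$. Now use $2\sqrt{b_jy_j}\le y_j/e_j+b_je_j$. ∎

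Linear objectives over $X$ are easy. For $a\ge0$, give tuple $i$ the score $\sum_ja_jw_{ij}$. To maximize $\sum_ja_jc_j(x)$, start from $z$ and raise coordinates in decreasing order of score, as far as $X$ permits. To minimize it, lower them in the same order. We call this a *greedy pass*. Including the evaluation of $c(x)$, it takes $O(NM+N\log N)$ operations.

Overestimation involves $1/c_j(x)$, which is not linear in $x$. We will replace it by a fixed $b\in\mathcal B$, whose quality is measured by

$$\gamma(b)=\max_j\max_{x\in X}\frac1{b_jc_j(x)} .$$

Let $\underline x^k$ minimize $c_k$ over $X$, and consider two choices:

$$b'=\frac1{c(z)},\qquad b''=\frac1M\sum_{k=1}^M\frac1{c(\underline x^k)} .$$

**Lemma 4.2.** We have $\gamma(b')\le K+1$ and $\gamma(b'')\le M$. Against deletions, $\gamma(b')=1$.

*Proof.* Let $x\in X$. If $z_i\ge1$, then $x_i\ge1$, so $z_i\le x_i+K\le(K+1)x_i$. Hence $c_j(z)\le(K+1)c_j(x)$. The term $k=j$ gives $b''_j\ge1/(Mc_j(x))$. Against deletions, $c_j(x)\ge c_j(z)$, with equality at $x=z$. ∎

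### 4.2 Defense Strategy Generation

**Algorithm 1.** The input is an instance and a rational $\varepsilon\in(0,1]$.

1. For each query $k$, compute states $\underline x^k$ and $\overline x^k$ that minimize and maximize $c_k$.
2. Let $b$ be whichever of $b',b''$ has the smaller $\gamma$, preferring $b'$ in a tie. Put $\gamma=\gamma(b)$ and $G(y)=\sum_j\sqrt{b_jy_j}$.
3. Put $y^0=\frac1M\sum_kc(\overline x^k)$, $y=y^0$ and $\tau=\varepsilon^2/(24M)$.
4. Find $x\in X$ maximizing $\sum_j\sqrt{b_j/y_j}\;c_j(x)$.
5. If this maximum exceeds $(1+\varepsilon)G(y)$, put $v=(1-\frac\varepsilon4)c(x)+\frac\varepsilon4y^0$, replace $y$ by $(1-\tau)y+\tau v$, and go to line 4.
6. Return $e_j=\gamma^{-1/4}\sqrt{y_j/b_j}$ for every $j$.

Lines 4–5 are Frank–Wolfe steps [4] on the lower bound of Lemma 4.1. Each finds the clean state that the current estimates underestimate most, and moves toward it. The factor $\gamma^{-1/4}$ in line 6 balances underestimation against overestimation.

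**Lemma 4.3.** Algorithm 1 stops after $O(\varepsilon^{-3}M\log 2M)$ greedy passes.

The proof, with a note on finite precision, is in Appendix C.

### 4.3 Analysis of the Defense Strategy

**Theorem 4.4.** Algorithm 1 returns $e$ with $L(e)\le(2+\varepsilon)\gamma^{1/4}\,\mathrm{OPT}$. Its ratio is therefore $2+\varepsilon$ against deletions, and $(2+\varepsilon)\min\{K+1,M\}^{1/4}$ against duplications and mixed attacks.

*Proof.* The iterate $y$ always lies in $\mathcal Y$. Fix $x\in X$. The stopping rule and Lemma 4.1 bound the underestimation:

$$\sum_j\frac{c_j(x)}{e_j}=\gamma^{1/4}\sum_j\sqrt{\frac{b_j}{y_j}}\,c_j(x)\le(1+\varepsilon)\gamma^{1/4}G(y)\le(1+\varepsilon)\gamma^{1/4}\,\mathrm{OPT}.\tag{2}$$

For the overestimation, use the definition of $\gamma$. Then apply Lemma 4.1 a second time, to $y$ and $1/c(x)$:

$$\sum_j\frac{e_j}{c_j(x)}=\gamma^{-1/4}\sum_j\sqrt{\frac{y_j}{c_j(x)}}\sqrt{\frac1{b_jc_j(x)}}\le\gamma^{1/4}\sum_j\sqrt{\frac{y_j}{c_j(x)}}\le\gamma^{1/4}\,\mathrm{OPT}.\tag{3}$$

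The loss $L(e,x)$ is at most the sum of (2) and (3). Lemma 4.2 gives the stated ratios. ∎

**Corollary 4.5.** Against deletions, there is one fractional state $p\in\operatorname{conv}X$ such that the output is

$$e_j=\sqrt{c_j(z)\,c_j(p)}\qquad\text{for all }j .$$

The number $G=\sum_j\sqrt{c_j(p)/c_j(z)}$ satisfies

$$G\le\mathrm{OPT}\le L(e)\le(2+\varepsilon)G .$$

Moreover, the worst-case mean Qerror is at most $2+\varepsilon$ times the square root of the oracle's:

$$L(e)/M\le(2+\varepsilon)\sqrt{L(c(z))/M}.$$

*Proof.* Every $b\in\mathcal B$ has $\gamma(b)\ge1$, so line 2 selects $b'$ and $\gamma=1$. Since $c$ is affine, $y=c(p)$ for some $p\in\operatorname{conv}X$. Because $c_j(x)\ge c_j(z)$, the last sum in (3) is at most $G$. Together with (2) and Lemma 4.1, this gives the chain of inequalities. By Cauchy–Schwarz and averaging, $G^2\le M\sum_jc_j(p)/c_j(z)\le M\,L(c(z))$. ∎

Once $p$ is known, the defense can wrap any model. If two estimators predict every $c_j(z)$ and every $c_j(p)$ within Qerror $q$, their geometric mean loses at most a further factor $q$.

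## 5 Comparison with Other Countermeasures

Our comparison is analytical, and we report no experiments. It answers two questions. Do the countermeasures of [1] have a bounded ratio? Must a defense consider the queries jointly? The results here are unconditional.

### 5.1 Ensembles and Noise

**Proposition 5.1.** For every integer $\Lambda\ge2$ there is a deletion instance with $M=2$, $K=1$ and $\mathrm{OPT}\le1+\sqrt\Lambda$ on which:

1. estimates with Qerror at most $q$ on each query at $z$ have $L(e)\ge\Lambda/q$;
2. the oracle plus nonnegative noise, with any common mean across queries, has worst-case expected loss at least $\Lambda$.

*Proof.* Let $z=(1,0)$ and $u=(1,1)$. Query 1 has zero weights. Query 2 has weights $\Lambda-1$ and $\Lambda^2-\Lambda$, so $c_2\in\{\Lambda,\Lambda^2\}$. The estimates $(1,\Lambda^{3/2})$ give the bound on $\mathrm{OPT}$.

Evaluate at $x=(1,1)$. In the first case, $e_2\le q\Lambda$, so the loss is at least $\Lambda/q$. In the second, let $\mu$ be the mean of the noise. By (1), the expected loss is at least $\mu+\Lambda^2/(\Lambda+\mu)\ge\Lambda$. ∎

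### 5.2 Query-by-Query Defenses

Call a rule *separate* if $e_j$ is a function of $z,u,K,M$ and the weights of query $j$ alone. An example is the geometric mean of the query's smallest and largest possible cardinalities.

**Proposition 5.2.** Every separate rule has ratio at least $M^{1/4}/\sqrt2$ against deletions, even for $K=1$.

*Proof.* Suppose the rule has ratio $\beta$, and let $e_j$ be its estimate for query $j$ of Example 2.1. On the workload of $M$ copies of that query, $\mathrm{OPT}\le M^{3/2}$ and the rule loses at least $M^2/e_j$. Hence $e_j\ge\sqrt M/\beta$. On Example 2.1 itself, the rule then loses at least $M^{3/2}/\beta$ at $x=z$, while $\mathrm{OPT}\le2M$. So $\beta^2\ge\sqrt M/2$. ∎

> **Takeaways.** By (1), any benefit of noise in expected Qerror is already obtained from its bias. A good bias must vary between queries and depend on the whole workload. Against deletions, one fractional database encodes such a bias.

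## 6 Related Work

**Attacks and robust estimators.** The attack model, joint weights and total Qerror objective come from Li et al. [1], the closest earlier work. PACE [5] poisons training queries rather than data. Zeighami and Shahabi [6] bound additive error and retraining cost under stochastic distribution shift. Wang et al. [7] select statistics under an unknown order of use. They also distinguish a shared worst case from per-query worst cases, with different uncertainty and a different loss.

**Square-root bounds.** Using the geometric mean as the best guess under ratio error is classical. It appears in the treatment of Qerror by Moerkotte et al. [2] and in the distinct-value estimator of Charikar et al. [8]. The duality behind Lemma 4.1 is a finite form of the change-of-density argument in Maurey's factorization theory [9]. Our contributions are its use for the two-sided minimax Qerror, the fourth-root guarantee, and the matching lower bounds.

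**Hardness techniques.** Lemma 3.2 is a gap version of Minimum $p$-Union [10], derived from Manurangsi's theorem [3]. Lemma 3.4 follows Zuckerman's approach to deterministic gap amplification [11]. The list pruning in Step 3 of Theorem 3.3 comes from the theory of membership-comparable sets [12, 13].

## 7 Conclusion

For an informed defender and one attacked relation, we determined under Almost-ETH how well the minimax total Qerror can be approximated in deterministic polynomial time. The threshold is $2$ against deletions. Against duplications and mixed attacks on tables that may contain repeated rows, the optimal exponent is $1/4$. The difficulty of finding an attack is thus a poor guide to the difficulty of defending against it. Attacks on several relations, unknown workloads, and guarantees on plan cost are outside our results.

## Appendix A: Proof of Lemma 3.2

Apply Fact 3.1 with $\alpha=\eta^5/8$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge|\mathbb V|/\eta$, and identify $\mathbb V$ with a subset of $\mathbb F$. Fix $B\subseteq\mathbb F$ of size $\lfloor\eta|\mathbb F|/k\rfloor\ge1$. Its density $p$ lies in $[\eta/(2k),\eta/k]$.

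Put $\Omega=\mathbb F^2$. For each vertex $v$, let $Z_v=\{(g,h):gv+h\in B\}$. These events have probability $p$ and are pairwise independent. For each edge $\{v,v'\}$, create the set $Z_v\cup Z_{v'}$.

If the formula is satisfiable, some $s$ edges touch at most $k$ vertices. Their sets have a union of density at most $kp\le\eta$.

Otherwise, consider at least $\eta s$ edges, touching $n_0$ vertices. Since $\alpha<\eta$, we have $n_0>k$. A random $k$-subset of these vertices spans, in expectation, at least

$$\eta s\,\frac{k(k-1)}{n_0(n_0-1)}\ge\frac{\eta sk^2}{2n_0^2}$$

edges. This is at most $\alpha s$, so $n_0\ge2k/\eta^2$ and $n_0p\ge1/\eta$. By Chebyshev's inequality, the probability that none of the $n_0$ events occurs is at most $1/(n_0p)\le\eta$.

Finally, append $s+1$ copies of $\Omega$. This preserves both cases and ensures $m>s$ and $A_m=\Omega$. ∎

## Appendix B: Proof of Lemma 3.4

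We use Zuckerman's linear-degree extractors [11] in the following form. For every $\sigma\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $t$ and all $d\le\sigma t/2$, there is a polynomial-time computable map

$$\mathrm{Ext}:\{0,1\}^t\times[D]\to\{0,1\}^d,\qquad D\le Ct,$$

with this property. If $\xi$ is uniform on a set of size at least $2^{\sigma t}$ and $i$ is independent and uniform in $[D]$, then $\mathrm{Ext}(\xi,i)$ is within statistical distance $1/4$ of uniform. Shorter outputs than those of [11] are obtained by truncation.

Take $\sigma=\delta/3$. Choose a rational $\eta\in(0,1/8]$ with $C\,H(2\eta)\le\sigma$, where $H$ is the binary entropy. Choose $t=O(d+\log M_0)$ with $d\le\sigma t/2$ and $2^t\ge M_0$. For each $\xi\in\{0,1\}^t$, $\zeta\in\Omega$ and $J\subseteq[D]$ with $|J|\le2\eta D$, list the nonempty set

$$Y(\xi,\zeta,J)=\{\mathrm{Ext}(\xi,i)\oplus\zeta:\ i\notin J\}.$$

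There are at most $2^{H(2\eta)D}\le2^{\sigma t}$ choices of $J$. The length of the list, counting repetitions, therefore satisfies $2^t\le M\le2^{(1+2\sigma)t}$.

**Property 1.** Let $U$ have density at most $\eta$. For uniform $(\xi,\zeta)$, each point $\mathrm{Ext}(\xi,i)\oplus\zeta$ is uniform. By Markov's inequality, at least half of the pairs send at most $2\eta D$ indices into $U$. Taking $J$ to be those indices gives a set disjoint from $U$. This yields at least $2^{t+d-1}\ge2^t\ge M^{1-\delta}$ sets.

**Property 2.** Let $U$ have density at least $1-\eta$, and fix $\zeta$. If some $Y(\xi,\zeta,J)$ avoids $U$, then at least a $1-2\eta$ fraction of the points $\mathrm{Ext}(\xi,i)$ lie in $(\Omega\setminus U)\oplus\zeta$. That set has density at most $\eta$. Since $1-3\eta>1/4$, the extractor property allows fewer than $2^{\sigma t}$ such $\xi$. Summing over $\zeta$ and $J$ gives at most $2^{3\sigma t}\le M^\delta$ sets. ∎

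## Appendix C: Proof of Lemma 4.3

Let $\overline c_j=\max_{x\in X}c_j(x)$. Then $y^0_j\ge\overline c_j/M$, and by induction $y\ge\frac\varepsilon4y^0$ throughout.

Consider an update. Put $\lambda_j=v_j/y_j$, so that $0<\lambda_j\le4M/\varepsilon$. The weights $g_j=\sqrt{b_jy_j}/G(y)$ sum to one. The condition in line 5 gives

$$\psi:=\sum_jg_j\lambda_j\ge(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2 .$$

Hence $\psi-1\ge\varepsilon\psi/3$. Also,

$$\sum_jg_j(\lambda_j-1)^2\le\frac{4M}\varepsilon\psi-2\psi+1\le\frac{4M}\varepsilon\psi .$$

For $a\ge-1$ we have $\sqrt{1+a}\ge1+a/2-a^2/2$. The update therefore multiplies $G$ by

$$\sum_jg_j\sqrt{1+\tau(\lambda_j-1)}\ \ge\ 1+\frac{\tau\psi}2\Big(\frac\varepsilon3-\frac{4M\tau}\varepsilon\Big)\ \ge\ 1+\frac{\varepsilon^3}{288M}.$$

Initially $G(y)\ge G(\overline c)/\sqrt M$, and always $G(y)\le G(\overline c)$. So there are $O(\varepsilon^{-3}M\log M)$ updates. Line 1 and the final test add $2M+1$ passes. ∎

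**Precision.** The vectors $b$ and $y$ remain rational, with polynomially many bits. Only the roots in lines 4–6 need approximating. Computing them to relative error $\varepsilon/100$ changes only the constant in the progress bound and turns $2+\varepsilon$ into $2+O(\varepsilon)$. Rescaling $\varepsilon$ gives the stated ratios in polynomial bit complexity.
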